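# Relayed Omniscience and Improved Rates for Conference Key and GHZ Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distillation of conference key and of Greenberger–Horne–Zeilinger (GHZ) states from many copies of a finite-dimensional $m$-partite state, by local operations and interactive public communication. Salek and Winter obtained rates for both tasks by letting the players measure and then communicate until all of them know all outcomes. We improve both terms of their GHZ rate. First, their communication constraint for a cut must hold for *every* player on the receiving side. We show that *one* player per cut suffices, which also improves their key rate. Second, they concede the residual quantum systems of all players but one to the eavesdropper. We replace the resulting term by a difference of two min-cut entropies, which is never smaller. On explicit mixed states, the new GHZ rate exceeds all of theirs, even optimised and regularised, by a factor of at least $(m-1)/2-o(1)$ as the local dimension grows.

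We also obtain two single-letter capacities. One is the key capacity when all players but one are classical and the eavesdropper sees only the communication. The other is the GHZ capacity of pure states in which $m-1$ players hold the letters of a code of relative distance above $2/3$, and the last holds an arbitrary pure state depending on the codeword.

## I. Introduction and preliminaries

A quantum network supplies its users with noisy correlations, from which they may wish to extract a common secret key or a shared GHZ state. For three or more users, the best rates are known only in special cases.

We first fix notation. There are $m\ge2$ players, and $[m]=\{1,\dots,m\}$. For $J\subseteq[m]$ we write $J^c=[m]\setminus J$, $X_J=(X_i:i\in J)$ and $R(J)=\sum_{i\in J}R_i$, and we abbreviate $X=X_{[m]}$. All systems and alphabets are finite, and logarithms are binary. The von Neumann and Shannon entropies are $S$ and $H$, and the fidelity is $\|\sqrt\rho\sqrt\sigma\|_1$. By *continuity* we mean the Alicki–Fannes inequality [17]: for states at trace distance $\varepsilon$, the values of $S(A|B)$ differ by at most $4\varepsilon\log|A|$ plus a function of $\varepsilon$ alone that vanishes with $\varepsilon$.

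Csiszár and Narayan [3] found the key capacity of a classical source when the eavesdropper sees only the public discussion. It is $H(X)$ minus the least rate of *communication for omniscience*, and no interaction is needed to attain it. Devetak and Winter [4] treated two quantum players and converted their key protocol into entanglement distillation. Vrana and Christandl [5] showed that the omniscience formula is an achievable GHZ rate for pure states, and Salek and Winter [2] allowed the decoders to use quantum side information. Other protocols pass through EPR pairs, by assisted distillation [6], [7] or entanglement combing [8].

The starting point of this paper is the mixed-state theorem of Salek and Winter [1, Thm. 14]. Suppose the players apply pure instruments with outcomes $X_i$ and residual systems $A_i'$, and $E$ purifies the source. Then for each $j$ the GHZ capacity satisfies

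$$D(\rho)\ge S(X|EA'_{[m]\setminus j})-R_{\rm CO}^{\rm cq}.\tag{1}$$

Here $R_{\rm CO}^{\rm cq}$ is the minimum of $R([m])$ subject to

$$R(J)\ge S(X_J|X_{J^c}A_k')\qquad\text{for all }\emptyset\ne J\subsetneq[m]\text{ and all }k\notin J.\tag{2}$$

Their key rate [1, Thm. 2] is $S(X|E)-R_{\rm CO}^{\rm cq}$.

More recent work has supplied converses. Sun [9] determined the key and GHZ capacities of networks of independent GHZ states, and proved that the two capacities agree for every pure source. Networks of bipartite pure states and Bell pairs are also treated in [10], [11]. For these networks the rates of [5], [2] are already optimal. We know of no later improvement of (1) or (2) for general states.

Our main result, Theorem 10, is

$$D(\rho)\ge\min_{I\subseteq[m]\setminus j}S(XA_I'E)-\min_{I\subseteq[m]\setminus j}S(A_I'E)-R_{\rm CO}^{\rm rel},$$

where $R_{\rm CO}^{\rm rel}$ is defined by (2) with "all $k\notin J$" replaced by "some $k\notin J$". The same replacement improves the key rate (Theorem 2). Theorems 8 and 12 give the two classes of sources on which we prove optimality. Corollary 11 extends Sun's equality to mixed states, up to an additive term $S(\rho)$. Proposition 13 shows that optimising or regularising the bounds of [1] cannot recover the improvement. Our protocols are interactive, so they give no new lower bounds on the non-interactive capacities also studied in [1].

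The idea of relaying comes from classical network information theory. In particular, Xie [12, Thm. 3.1] gives a region with one decoder per cut for all-cast transmission of independent messages over a noisy network. Sliding-window schemes with encoding delays are studied in [13]. We do not use these results. Our sources are correlated and the side information is quantum, and we construct the delays by a fixed-point argument. Section III adapts the random measurements of [6], [7] and the use of Uhlmann's theorem in [4], [1].

## II. Conference key distillation

The players and an eavesdropper share $n$ copies of $\rho^{A_1\dots A_mE}$.

**Definition 1.** A key protocol consists of finitely many rounds of local instruments and public messages (LOCC), with transcript $L$, after which player $i$ outputs $K_i\in\mathcal K$. Its error is at most $\varepsilon$ if $\Pr\{K_1=\dots=K_m\}\ge1-\varepsilon$ and the state of $K_1LE^n$ is within trace distance $\varepsilon$ of a uniform $K_1$ independent of $LE^n$. The capacity $K(\rho)$ is the supremum of $\lim\frac1n\log|\mathcal K|$ over protocols with vanishing error. The capacity $K_{\rm n.i.}(\rho)$ is defined likewise, with each player sending a single message that does not depend on the other messages.

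Let player $i$ apply a fixed instrument to each copy of $A_i$, with outcome $X_i$ and quantum output $A_i'$. The result is

$$\omega=\sum_xp(x)\,|x\rangle\langle x|^X\otimes\omega_x^{A_1'\dots A_m'E}.\tag{3}$$

Define $R_{\rm CO}^{\rm rel}$ as the minimum of $R([m])$ subject to

$$R(J)\ge\min_{k\notin J}S(X_J|X_{J^c}A_k')_\omega\qquad\text{for all }\emptyset\ne J\subsetneq[m].\tag{4}$$

The constraints for singletons force $R_i\ge0$. Clearly $R_{\rm CO}^{\rm rel}\le R_{\rm CO}^{\rm cq}$.

### A. Conference key distillation protocol with relaying

**Theorem 2.** *For every state $\rho^{A_1\dots A_mE}$ and all local instruments,*
$$K(\rho)\ge S(X|E)_\omega-R_{\rm CO}^{\rm rel}.$$

The main ingredient is an omniscience protocol. We state it in a form that preserves superpositions, so that it also serves in Section III.

**Lemma 3.** *Let $|\psi_x\rangle^{A'_{[m]}\hat E}$ purify $\omega_x^{A'_{[m]}}$, where no player holds $\hat E$, and put*
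$$|\hat\psi\rangle=\sum_x\sqrt{p(x)}\,|x_1\rangle^{X_1}\cdots|x_m\rangle^{X_m}|\psi_x\rangle.$$
*For every $\delta>0$ there is an $n_0$ such that, for multiples $n$ of $n_0$, an LOCC protocol with transcript $L$ takes $\hat\psi^{\otimes n}$ to within trace distance $o(1)$ of*

$$\sum_\ell|\ell\rangle\langle\ell|^L\otimes|\gamma_\ell\rangle\langle\gamma_\ell|,\qquad|\gamma_\ell\rangle=\sum_{x^n:\,\lambda(x^n)=\ell}\sqrt{p(x^n)}\,|x^n\rangle^{\otimes m}|\psi_{x^n}\rangle.\tag{5}$$

*Each player holds one copy of $x^n$, and the function $\lambda$ takes at most $2^{n(R_{\rm CO}^{\rm rel}+\delta)}$ values.*

We use two known results about many copies of a state on $ZQ$ with $Z$ classical.

**Lemma 4** (Privacy amplification [14], [15]). *Let $r,r'\ge0$ with $r+r'<S(Z|Q)$, and let $\lambda$ be a function of $Z^n$ with at most $2^{nr'}$ values. Let $\kappa$ be a uniformly random function from $Z^n$ to $\lfloor nr\rfloor$ bits. Then $\kappa(Z^n)$ is uniform and independent of $\lambda(Z^n)Q^n$, up to a trace distance whose expectation over $\kappa$ tends to zero.*

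**Lemma 5** (Compression with quantum side information [16]). *If $r>S(Z|Q)$, there are functions of $Z^n$ with at most $2^{nr}$ values such that, given the function value, a measurement on $Q^n$ recovers $Z^n$ with error probability tending to zero.*

In our protocol, each player repeatedly broadcasts a hash of everything decoded so far. Such a message helps a receiver only when the receiver can decode all the data that went into it, so timing matters. Player $k$ will learn the data of player $i$ with a delay of $d_{ki}$ rounds. The next lemma finds delays that suit all players at once.

**Lemma 6.** *Suppose that $R$ satisfies all inequalities (4) strictly. Then there are integers $d_{ki}$ with $d_{kk}=0$, $d_{ki}\ge1$ for $i\ne k$, and $d_{kl}\le d_{ki}+d_{il}$, which have the following property. Call $J\subseteq[m]\setminus k$ $k$-closed if*
$$l\in J,\quad i\ne k,\quad d_{kl}=d_{ki}+d_{il}\quad\Longrightarrow\quad i\in J.$$
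*For every $k$ and every $k$-closed $J$,*

$$R(J)\ge\sum_\theta S(X_{J_\theta}|X_{P_\theta\setminus J_\theta}A_k'),\tag{6}$$

*where $J_\theta=\{l\in J:d_{kl}=\theta\}$, $P_\theta=\{l\in[m]:d_{kl}\le\theta\}$, and $\theta$ runs over the distinct values of $d_{kl}$, $l\in J$.*

*Proof.* For $J\subseteq[m]\setminus k$ let
$$g_k(J)=R(J)-S(X_J|X_{J^c}A_k')=R(J)+S(X_{J^c}A_k')-S(XA_k').$$
This function vanishes at $\emptyset$, and it is submodular by strong subadditivity. Hence its Lovász extension
$$\Psi_k(u)=\int_0^\infty g_k(\{i:u_i>\theta\})\,d\theta,\qquad u\in[0,\infty)^{[m]\setminus k},$$
is continuous and convex [18].

*Step 1: an equilibrium.* Put $M=2^{m^2}$. For a matrix $d$ with zero diagonal and other entries in $[1,M]$, define
$$\mathcal F_k(d)=\{u\in[1,M]^{[m]\setminus k}:\ u_l\le u_i+d_{il}\text{ for all distinct }i,l\ne k\}.$$
This set is compact and convex, and it contains the all-ones vector $\mathbf 1$. The correspondence $\mathcal F_k$ has a closed graph. It is also lower hemicontinuous: if $u\in\mathcal F_k(d)$ and $\|d'-d\|_\infty\le\varepsilon\le1$, then $(1-\varepsilon)u+\varepsilon\mathbf 1\in\mathcal F_k(d')$.

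By Berge's maximum theorem, the minimisers of $\Psi_k$ on $\mathcal F_k(d)$ form an upper hemicontinuous correspondence with nonempty compact convex values. Apply Kakutani's theorem to the product of these correspondences, as in [19]. We get a matrix $d$ such that, for each $k$, the row $d_k=(d_{ki})_{i\ne k}$ minimises $\Psi_k$ on $\mathcal F_k(d)$. Feasibility gives the triangle inequality for distinct $k,i,l$, and the remaining cases are trivial.

*Step 2: no entry equals $M$.* There are $m(m-1)$ off-diagonal entries. So for some $a=2^s$ with $0\le s\le m(m-1)$, none of them lies in $(a,2a]$. By the triangle inequality, the relation $d_{ki}\le a$ is then transitive. Among the sets $T_k=\{i:d_{ki}\le a\}$, choose one of least cardinality and call it $T$. For $k\in T$, transitivity gives $T_k\subseteq T$, and hence $T_k=T$.

Suppose $T\ne[m]$, and let $J=T^c$. By hypothesis, some $k\in T$ has $g_k(J)>0$. The entries of $d_k$ exceed $2a$ on $J$ and are at most $a$ elsewhere. Consider $u=d_k-\mathbf 1_J$. The only constraints that become tighter are $u_l\le u_i+d_{il}$ with $i\in J$ and $l\notin J$. These still hold, because $u_l\le a<u_i$. Thus $u\in\mathcal F_k(d)$. But
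$$\Psi_k(u)=\Psi_k(d_k)-g_k(J)<\Psi_k(d_k),$$
a contradiction. Therefore every $T_k$ equals $[m]$, and all entries are at most $a<M$.

*Step 3: the inequalities.* Let $J$ be $k$-closed. The constraints with $l\in J$ and $i\notin J$ are slack at $d_k$. By Step 2, $d_k+\varepsilon\mathbf 1_J\in\mathcal F_k(d)$ for small $\varepsilon>0$. This perturbation changes the level set from $P_\theta^c$ to $P_\theta^c\cup J_\theta$ on each interval $(\theta,\theta+\varepsilon)$. Minimality gives
$$0\le\sum_\theta\big[g_k(P_\theta^c\cup J_\theta)-g_k(P_\theta^c)\big]=R(J)-\sum_\theta S(X_{J_\theta}|X_{P_\theta\setminus J_\theta}A_k').$$

Finally, (6) and the closed sets depend only on the signs of the quantities $d_{ki}$, $d_{ki}-d_{kl}$ and $d_{ki}+d_{il}-d_{kl}$. Prescribing these signs gives a homogeneous system of linear equations and strict inequalities with integer coefficients. It has a real solution, hence a rational one, hence an integer one. ∎

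The hashes will depend on overlapping sets of variables. The following entropy estimate lets us avoid a simultaneous quantum decoder.

**Lemma 7.** *Consider a joint state of classical variables $Z_v$, $v\in V$, and quantum systems $B_1,\dots,B_m$. Let $V_1,\dots,V_s\subseteq V$, $r_1,\dots,r_s\ge0$ and $\eta>0$. There are $N$ and functions $F_a$ of $Z_{V_a}^N$, with at most $2^{Nr_a}$ values, such that for all $k\in[m]$, $U\subseteq V$ and $\mathcal A\subseteq[s]$,*

$$\frac1NS(F_{\mathcal A}Z_U^NB_k^N)\ge\min_{\mathcal B\subseteq\mathcal A}\big\{r(\mathcal A\setminus\mathcal B)+S(Z_{U\cup V_{\mathcal B}}B_k)\big\}-\eta,\tag{7}$$

*where $V_{\mathcal B}=\bigcup_{a\in\mathcal B}V_a$.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Take $F_1,\dots,F_{s-1}$ on $N$ copies with accuracy $\eta/2$, and apply them separately to $n$ groups of $N$ copies. This preserves (7) for $\mathcal A\subseteq[s-1]$.

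Put $Z=Z_{V_s}^N$, and let $F_s$ be a uniformly random function from $Z^n$ to $\lfloor nNr_s\rfloor$ bits. Fix $Q=F_{\mathcal A}Z_U^NB_k^N$ with $\mathcal A\subseteq[s-1]$. Apply Lemma 4 to a suitable prefix of $F_s$, and then use Markov's inequality and continuity. With probability tending to one,
$$S(F_s|Q^n)\ge n\min\{Nr_s,S(Z|Q)\}-n\eta/2.$$
There are finitely many choices of $Q$, so for large $n$ one $F_s$ works for all of them. Then
$$\tfrac1nS(F_sQ^n)\ge\min\{Nr_s+S(Q),\,S(ZQ)\}-\eta/2.$$
The induction hypothesis bounds $S(Q)$ using $U$, and it bounds $S(ZQ)$ using $U\cup V_s$. These two bounds give the terms of (7) for $\mathcal A\cup\{s\}$ with $s\notin\mathcal B$ and $s\in\mathcal B$, respectively. ∎

*Proof of Lemma 3.* Choose $R$ satisfying (4) strictly, with $R([m])<R_{\rm CO}^{\rm rel}+\delta/2$. Take $d$ from Lemma 6, and let $\Delta=\max d_{ki}$.

*The schedule.* Consider $b$ copies of $\omega$. Let $V=[m]\times[b]$, let $Z_{(l,s)}$ be the variable $X_l$ of copy $s$, and let $B_k$ consist of the $b$ copies of $A_k'$. Define
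$$W_{i,t}=\{(l,s)\in V:s\le t-d_{il}\}.$$
This set is empty for $t\le0$ and equals $V$ for $t=b+\Delta$. Apply Lemma 7 to the sets $W_{i,t}$, $1-\Delta\le t\le b+\Delta$, giving $W_{i,t}$ the rate $R_i$. We obtain $N$ and functions $F_{i,t}$, which are constant for $t\le0$.

Fix $k$ and $1\le t\le b+\Delta$. Put $W=W_{k,t}$, and let $U$ be $W_{k,t-1}$ together with $(k,t)$, if the latter lies in $V$. We claim that

$$S\big(Z_W^N\,\big|\,(F_{i,t-d_{ki}})_{i\ne k}\,Z_U^NB_k^N\big)\le N\eta.\tag{8}$$

By the triangle inequality, $W_{i,t-d_{ki}}\subseteq W$. So the joint entropy of all the systems in (8) is $NS(Z_WB_k)$. In view of (7), it suffices to prove, for each $\mathcal B\subseteq[m]\setminus k$, that

$$R\big([m]\setminus(\mathcal B\cup\{k\})\big)\ge S(Z_W|Z_{U\cup V_{\mathcal B}}B_k),\qquad V_{\mathcal B}=\bigcup_{i\in\mathcal B}W_{i,t-d_{ki}}.\tag{9}$$

Let
$$J=\{l\ne k:\ d_{kl}<d_{ki}+d_{il}\text{ for all }i\in\mathcal B\}.$$
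The elements of $W\setminus(U\cup V_{\mathcal B})$ are exactly the pairs $(l,t-d_{kl})\in V$ with $l\in J$. Taking $i=l$ in the definition shows that $J\cap\mathcal B=\emptyset$.

The set $J$ is $k$-closed. Indeed, suppose that $l\in J$, $i\ne k$ and $d_{kl}=d_{ki}+d_{il}$, but $i\notin J$. Then $d_{ki}=d_{ki'}+d_{i'i}$ for some $i'\in\mathcal B$. It follows that $d_{kl}\ge d_{ki'}+d_{i'l}$, contradicting $l\in J$.

The $b$ copies are independent. Copy $t-\theta$, if it exists, contributes $S(X_{J_\theta}|X_{P_\theta\setminus J_\theta}A_k')$ to the right side of (9). All these terms are nonnegative, so by (6) the right side is at most $R(J)$. Since $J$ is disjoint from $\mathcal B\cup\{k\}$, this proves (9), and hence (8).

*The protocol.* Put $n_0=Nb$, and process $n/n_0$ groups of $n_0$ copies in parallel. Round $t=1,\dots,b+\Delta$ has two parts.

1. For every $k$ and every $(l,s)\in W\setminus U$, player $l$ broadcasts the message of Lemma 5 for $Z_{(l,s)}^N$, at rate $2N\eta$ per group. Player $k$ decodes this variable into a new register, using the conditioning systems of (8).
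2. Every player $i$, who now holds the variables in $W_{i,t}$, broadcasts $F_{i,t}$ for each group.

The hashes needed in part 1 are constant or were sent in earlier rounds, because $d_{ki}\ge1$. By (8), each decoding has error probability $o(1)$ if all previous steps were ideal. The communication per copy is at most
$$(1+\Delta/b)\big(R([m])+2m^2\eta\big).$$
This is below $R_{\rm CO}^{\rm rel}+\delta$ for large $b$ and small $\eta$.

*Coherence.* To send a message, a player computes it into an ancilla and measures only that ancilla. We model this as an isometry that copies the message to all players and to an inaccessible register. A decoding POVM $(\Lambda_z^c)_z$, which depends on the contents $c$ of the decoder's classical registers, is implemented by the isometry
$$\sum_c|c\rangle\langle c|\otimes\sum_z\sqrt{\Lambda_z^c}\otimes|z\rangle.$$

At every stage the ideal vector has the form $\sum_{x^n}\sqrt{p(x^n)}|h(x^n)\rangle|\psi_{x^n}\rangle$. Here $h(x^n)$ lists the correct contents of all classical registers, including $x^n$ itself. A broadcast maps an ideal vector exactly to the next one. A decoding maps it to a vector whose overlap with the next one is
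$$\sum_{x^n}p(x^n)\,\langle\psi_{x^n}|\sqrt{\Lambda^{c(x^n)}_{z(x^n)}}|\psi_{x^n}\rangle\ge1-o(1),$$
where $z(x^n)$ is the correct value and we used $\sqrt\Lambda\ge\Lambda$. The number of steps does not depend on $n$, so the total error is $o(1)$. At the end each player holds one copy of every variable. Tracing out the inaccessible register gives (5), with $\lambda(x^n)$ the ideal transcript. ∎

*Proof of Theorem 2.* In Lemma 3, take $\psi_x$ to be a purification of $\omega_x^{A'_{[m]}E}$ together with a copy of $x$. Tracing out the part of $\hat E$ other than $E$ turns $\hat\psi$ into $\omega$. So, starting from $\omega^{\otimes n}$, all players learn $X^n$, while the eavesdropper holds $\lambda(X^n)E^n$, up to error $o(1)$. Lemma 4 provides a function of $X^n$ that is a key of any rate below $S(X|E)-R_{\rm CO}^{\rm rel}-\delta$. Let $\delta\to0$. ∎

### B. Optimality for one quantum player

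Write $S(C)$ for the entropy of all systems held by the players in $C$. For a partition $\mathcal P$ of $[m]$, put
$$\mathsf T_{\mathcal P}(\rho)=\sum_{C\in\mathcal P}S(C)-S([m]),\qquad\mathsf I(\rho)=\min_{|\mathcal P|\ge2}\frac{\mathsf T_{\mathcal P}(\rho)}{|\mathcal P|-1}.$$
For classical sources, $\mathsf I$ is the key capacity [3], [20]. We extend this to sources with one quantum player, using the submodularity argument of [20] and the converse method of [3].

**Theorem 8.** *Let $\rho=\sum_xp(x)|x\rangle\langle x|^X\otimes\rho_x^B$, where player $i$ holds $X_i$, player $m$ also holds $B$, and $E$ is trivial. Then, with $A_m'=B$ and all other $A_i'$ trivial,*
$$K(\rho)=H(X)-R_{\rm CO}^{\rm rel}=\mathsf I(\rho).$$

*Proof.* Let $v=\mathsf I(\rho)$ and $f(C)=S(C)-v$. Maximise $r([m])$ over $r\in\mathbb R^m$, subject to $r(C)\le f(C)$ for all nonempty $C$. At a maximiser, every player lies in a tight set. By submodularity, two intersecting tight sets have a tight union. So the maximal tight sets form a partition $\mathcal P$, and
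$$r([m])=\sum_{C\in\mathcal P}f(C)\ge f([m])$$
by the definition of $v$. Hence $r([m])=S([m])-v$, and $r(J)\ge S([m])-S(J^c)$ for every $J\subsetneq[m]$.

Set $R_i=r_i$ for $i<m$, and $R_m=r_m-S(B|X)$. If $m\notin J$, then $R(J)\ge S(X_J|X_{J^c}B)$. If $m\in J$, then $R(J)\ge H(X_J|X_{J^c})$. Thus (4) holds, and $H(X)-R([m])=v$. Theorem 2 now gives $K(\rho)\ge H(X)-R_{\rm CO}^{\rm rel}\ge v$.

For the converse, fix $\mathcal P$. The quantity $\mathsf T_{\mathcal P}$ is the relative entropy between a state and the product of its marginals on the blocks, so local channels do not increase it. Suppose that a block $C_0$ holds a classical message $L'$ and announces it. Conditioning on $L'$ lowers $\mathsf T_{\mathcal P}$, on average, by
$$\sum_{C}I(C:L')-I([m]:L')=\sum_{C\ne C_0}I(C:L')\ge0.$$
So the average of $\mathsf T_{\mathcal P}$ over transcripts never increases, on any quantum state. At the start it equals $n\mathsf T_{\mathcal P}(\rho)$. At the end, keep one key from each block. Fano's inequality and continuity show that the average is then at least $(|\mathcal P|-1)\log|\mathcal K|-o(n)$. ∎

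### C. Non-optimality of non-interactive protocols

In contrast with the classical case, the capacity in Theorem 8 can require interaction. For a prime $q$, let $|v_w\rangle$ be the $q(q+1)$ vectors of a complete set of mutually unbiased bases of $\mathbb C^q$. They satisfy [21]

$$\sum_w|v_w\rangle\langle v_w|^{\otimes2}=\mathbb 1+\mathrm{Swap}.\tag{10}$$

Let player 1 hold a uniform $w$, let player 2 hold an independent uniform $y\in[q]$, and let player 3 hold $y$ and $|v_w\rangle$. The four partitions have values $\log q$, $\log q$, $2\log q$ and $\log q$. Hence $K=\log q$.

In a non-interactive protocol, we may let player 3 send its message $L_3$ first. The monotonicity just proved, applied to players 1 and 2, gives
$$\log|\mathcal K|-o(n)\le I(K_1:K_2|L)\le I(w^n:y^n|L_3)\le I(w^n:L_3|y^n).$$
Given $y^n$, the message $L_3$ is the outcome of a POVM $(M_\ell)$ on $|v_{w^n}\rangle$, with $p(\ell)=q^{-n}\operatorname{Tr}M_\ell$. Expand the $n$-th tensor power of (10). Each of its $2^n$ terms contributes at most $(\operatorname{Tr}M_\ell)^2$, so $\mathbb E\,p(\ell|w^n)^2\le2^np(\ell)^2$. By Jensen's inequality, the mutual information is at most
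$$\log\sum_\ell\frac{\mathbb E\,p(\ell|w^n)^2}{p(\ell)}\le n.$$
Therefore $K_{\rm n.i.}\le1$, while $K=\log q$ is unbounded.

## III. GHZ distillation from mixed states

Let $|\Gamma_m\rangle=(|0\rangle^{\otimes m}+|1\rangle^{\otimes m})/\sqrt2$. The capacity $D(\rho)$ is the supremum of the rates at which LOCC converts copies of $\rho^{A_1\dots A_m}$ into copies of $\Gamma_m$, with the fidelity of the whole output tending to one. From now on, $E$ purifies $\rho$ unless stated otherwise. An instrument is *pure* if each outcome has a single Kraus operator.

### A. Distillation after omniscience

In the state (5), the residual systems $A_i'$ are correlated with $x^n$ and spoil the superposition. We remove all but one of them by measurement. The next lemma is a form of the min-cut phenomenon of assisted distillation [6], [7]. We include a proof of the version we need.

**Lemma 9.** *Consider a state on $B_1\dots B_sQ_1\dots Q_t$, and let $\eta>0$. There are $N$ and rank-one POVMs on the systems $B_i^N$, with outcomes $Y_i$, such that*
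$$\frac1NS(Q^N|Y_T)\ge\min_{I\subseteq T}S(QB_I)-\eta$$
*for every $T\subseteq[s]$ and every system $Q$ composed of some of the $Q_a$.*

*Proof.* First consider a state $\sigma^{QB}$ with one measured system. Embed $B^n$ in $\mathbb C^q$ for a prime $q$, and measure the POVM $\big(|v_w\rangle\langle v_w|/(q+1)\big)_w$, with outcome $Y$. For any state $\tilde\sigma$ on $Q^nB^n$, equation (10) gives
$$\operatorname{Tr}(\tilde\sigma^{Q^nY})^2=\frac{\operatorname{Tr}(\tilde\sigma^{Q^n})^2+\operatorname{Tr}(\tilde\sigma^{Q^nB^n})^2}{(q+1)^2}.$$
We have $S(\tau)\ge-\log\operatorname{Tr}\tau^2$ for every state $\tau$, and $H(Y)\le2\log(q+1)$. Hence
$$S(Q^n|Y)_{\tilde\sigma}\ge-\log\big[\operatorname{Tr}(\tilde\sigma^{Q^n})^2+\operatorname{Tr}(\tilde\sigma^{Q^nB^n})^2\big].$$

Take $\tilde\sigma\propto\Pi_Q\Pi_{QB}\,\sigma^{\otimes n}\,\Pi_{QB}\Pi_Q$, where $\Pi_Q$ and $\Pi_{QB}$ are typical projectors. This state is $o(1)$-close to $\sigma^{\otimes n}$, and its largest eigenvalue is at most $2^{-nS(QB)+o(n)}$. Since $\Pi_{QB}\sigma^{\otimes n}\Pi_{QB}\le\sigma^{\otimes n}$, the largest eigenvalue of its marginal on $Q^n$ is at most $2^{-nS(Q)+o(n)}$. By continuity,

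$$S(Q^n|Y)_{\sigma^{\otimes n}}\ge n\min\{S(Q),S(QB)\}-o(n).\tag{11}$$

The POVM does not depend on $Q$.

Now use induction on $s$. Choose POVMs for $B_1^N,\dots,B_{s-1}^N$ with accuracy $\eta/2$, counting $B_s$ among the $Q_a$. Repeat them on $n$ groups, and measure $B_s^{Nn}$ as above. Sets $T$ not containing $s$ are covered by additivity. For $T=T'\cup\{s\}$, apply (11) with $Q^NY_{T'}$ in place of $Q$, and subtract $H(Y_{T'}^n|Y_s)\le nH(Y_{T'})$. This gives
$$S(Q^{Nn}|Y_{T'}^nY_s)\ge n\min\{S(Q^N|Y_{T'}),\,S(Q^NB_s^N|Y_{T'})\}-o(n).$$
The induction hypothesis applies to both terms. ∎

We can now state the main result.

**Theorem 10.** *Let $\rho^{A_1\dots A_m}$ be any state, purified by $E$, and let $\omega$ in (3) arise from pure local instruments. For every $j\in[m]$,*

$$D(\rho)\ge G_j-R_{\rm CO}^{\rm rel},\qquad G_j=\min_{I\subseteq[m]\setminus j}S(XA_I'E)_\omega-\min_{I\subseteq[m]\setminus j}S(A_I'E)_\omega.\tag{12}$$

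*Moreover:*

*(a) $G_j\ge S(X|EA'_{[m]\setminus j})$, so (12) is never smaller than (1).*

*(b) $G_j\ge H(X)-S(\rho)$.*

*(c) If $S(A_I'|XE)\ge0$ for all $I\subseteq[m]\setminus j$, then $G_j=S(X|E)$, so (12) equals the key rate of Theorem 2.*

*Proof.* Fix $\delta>0$, and assume $G_j-R_{\rm CO}^{\rm rel}>3\delta$.

*Step 1: choosing the measurements.* Apply Lemma 9 to $\omega$, with measured systems $A_i'$, $i\ne j$, and $Q=XE$. Write $Y$ for the list of outcomes. Then
$$S(X^NE^N|Y)\ge N\min_IS(XA_I'E)-N\delta.$$

To bound $S(E^N|Y)$, purify $\omega^{A'_{[m]\setminus j}E}$ by a system $P$. The measurements have rank one, so the state on $E^NP^N$ is pure given $Y$. For any $I\subseteq[m]\setminus j$, the measurements are local with respect to the cut between $A_I'E$ and the rest. They cannot increase the average entanglement entropy across that cut, so $S(E^N|Y)\le NS(A_I'E)$. Subtracting the two bounds gives

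$$S(X^N|E^NY)\ge N(G_j-\delta).\tag{13}$$

*Step 2: omniscience and privacy.* Let $n$ be a multiple of $N$ and $n_0$. Since the instruments are pure, applying them as isometries produces $\hat\psi^{\otimes n}$ with $\hat E=E$. The players run the protocol of Lemma 3. At the cost of an error $o(1)$, we continue with the ideal state (5).

Every player $i\ne j$ now performs the measurement of Step 1 on each block of $N$ residual systems and announces the outcome. Let $y$ be the full list of outcomes. Given $(\ell,y)$, the unnormalised state is
$$\sum_{x^n:\,\lambda(x^n)=\ell}|x^n\rangle^{\otimes m}|\xi_{x^n,y}\rangle^{A_j'^{\,n}E^n}.$$
The vectors $\xi_{x^n,y}$ result from projecting $\sqrt{p(x^n)}|\psi_{x^n}\rangle$ on the measurement vectors.

By (13) and Lemma 4, there is a function $\kappa$ from $x^n$ to a set $\mathcal K$ of bit strings, with
$$\log|\mathcal K|=\lfloor n(G_j-R_{\rm CO}^{\rm rel}-3\delta)\rfloor,$$
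whose value is asymptotically uniform and independent of $\ell$, $y$ and $E^n$. To write this explicitly, define
$$|\theta_{k\ell y}\rangle=\sum_{\kappa(x^n)=k,\ \lambda(x^n)=\ell}|x^n\rangle|\xi_{x^n,y}\rangle.$$
Let $\tau_{k\ell y}$ be its marginal on $E^n$, and put $\tau_{\ell y}=\sum_k\tau_{k\ell y}$. The operators $\tau_{k\ell y}$ are the blocks of the joint state of the key, the messages and $E^n$. In terms of fidelity, secrecy therefore reads

$$\sum_{k,\ell,y}|\mathcal K|^{-1/2}\,\big\|\sqrt{\tau_{k\ell y}}\sqrt{\tau_{\ell y}}\big\|_1\ge1-o(1).\tag{14}$$

*Step 3: extracting the GHZ states.* Each player computes $\kappa(x^n)$ coherently into a new register. Every player $i\ne j$ measures their copy of $x^n$ in the Fourier basis and announces the result. These outcomes are uniform and only introduce known phases depending on $x^n$, which player $j$ removes. The state given $(\ell,y)$ becomes
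$$\sum_k|k\rangle^{\otimes m}|\theta_{k\ell y}\rangle,$$
and player $j$ holds all of $\theta_{k\ell y}$ except $E^n$.

Let $\zeta_{\ell y}$ purify $\tau_{\ell y}$. By Uhlmann's theorem, player $j$ has isometries $U_{k\ell y}$ with
$$\langle\zeta_{\ell y}|U_{k\ell y}|\theta_{k\ell y}\rangle=\big\|\sqrt{\tau_{k\ell y}}\sqrt{\tau_{\ell y}}\big\|_1.$$
Player $j$ applies them, controlled by the key register. Take the overlap of the result with $|\mathcal K|^{-1/2}\sum_k|k\rangle^{\otimes m}|\zeta_{\ell y}\rangle$, and sum over $\ell$ and $y$. This sum is the left side of (14). So the key registers have fidelity $1-o(1)$ with $\Gamma_m^{\otimes\log|\mathcal K|}$. Letting $\delta\to0$ proves (12).

*The three properties.* Let $I$ attain the first minimum in $G_j$, and let $I'$ attain the second. Then
$$S(X|EA_I')\le G_j\le S(X|EA_{I'}').$$
Strong subadditivity now gives (a), and also $G_j\le S(X|E)$. The first minimum is at least $H(X)$, and the second is at most $S(E)=S(\rho)$. This gives (b). Under the hypothesis of (c), the first minimum is $S(XE)$, so $G_j\ge S(X|E)$. ∎

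For pure states, (b) gives the rate $H(X)-R_{\rm CO}^{\rm rel}$. Thus (12) also contains the pure-state bounds of [5] and [2], which (1) does not reproduce term by term. The proof borrows no entanglement, whereas the proof of (1) spends GHZ states on coherent broadcasts.

After omniscience, the players may also apply local unitaries controlled by their copies of $x$. The rest of the proof is unchanged, with $G_j$ evaluated on the rotated state. Applied to tensor powers of $\rho$, this variant contains the rate of [1, Thm. 16] as a bound on $D$.

### B. Consequences for the GHZ capacity

Let $K_0(\rho)$ be the key capacity when the eavesdropper has no system $E$ and sees only the transcript.

**Corollary 11.** *Every state satisfies $K_0(\rho)-S(\rho)\le D(\rho)\le K_0(\rho)$.*

*Proof.* Measuring GHZ states gives the upper bound. For the lower bound, take a key protocol on $n$ copies. Let the players keep the environments of all their local operations, as well as copies of the transcript. Postpone the final reading of the key registers. The resulting state $\sigma$ is obtained by LOCC and is purified by $LE^n$.

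Apply Theorem 10 to $\sigma$, with player 1 measuring $X_1=K_1$ and the others doing nothing. The choice $R_1=\max_kH(K_1|K_k)=o(n)$, with all other rates zero, satisfies (4). In the entropies defining $G_j$, the register $L$ is classical, because the copy held by player $j$ is traced out. Hence
$$G_j\ge H(K_1L)-S(LE^n)\ge H(K_1|L)-nS(\rho).$$
Therefore $nD(\rho)\ge D(\sigma)\ge\log|\mathcal K|-nS(\rho)-o(n)$. ∎

For pure states this is Sun's equality [9, Lemma 3]. The coefficient of $S(\rho)$ cannot be reduced: a dephased GHZ state has $K_0\ge1$, while the relative entropy bound [25] gives $D\le1-S(\rho)$.

Next we give a class of states on which (12) is optimal.

**Theorem 12.** *Let $p$ be a distribution on words $x=(x_1,\dots,x_{m-1})$ such that any two distinct words in its support agree in fewer than $(m-1)/3$ positions. For arbitrary unit vectors $|\phi_x\rangle$, let*
$$|\psi\rangle=\sum_x\sqrt{p(x)}\,|x_1\rangle^{A_1}\cdots|x_{m-1}\rangle^{A_{m-1}}|\phi_x\rangle^{A_m}.$$
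*Then $D(\psi)=\mathsf I(\omega)$, where $\omega=\sum_xp(x)|x\rangle\langle x|\otimes|\phi_x\rangle\langle\phi_x|$.*

*Proof.* Let the first $m-1$ players measure their letters. Theorems 10 and 8 give
$$D(\psi)\ge H(X)-R_{\rm CO}^{\rm rel}=\mathsf I(\omega).$$

For the converse, fix a partition $\mathcal P$ and a nonempty proper union $J$ of its blocks. On pure states, define
$$\mu=\sum_{C\in\mathcal P}S(A_C)-S(A_J).$$
We claim that a pure local instrument with public outcome does not increase $\mu$ on average. Since $S(A_J)=S(A_{J^c})$, we may assume that the acting player is in $J$. Then $\mu$ is the sum of two parts. The first is the quantity $\mathsf T$ for the blocks inside $J$, which does not increase by the proof of Theorem 8. The second is the sum of the entropies of the blocks outside $J$, which does not increase by concavity.

Any distillation protocol can be refined so that all instruments are pure, all outcomes are public, and all discarded systems are measured. Its output is then an ensemble of pure states that are, on average, close to the target. The function $\mu$ is additive and equals $|\mathcal P|-1$ on $\Gamma_m$. Continuity therefore gives

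$$(|\mathcal P|-1)D(\psi)\le\sum_{C\in\mathcal P}S(A_C)_\psi-S(A_J)_\psi.\tag{15}$$

It remains to choose $J$ so that the right side is at most $\mathsf T_{\mathcal P}(\omega)$. Dephasing does not decrease entropy, so $S(A_C)_\psi\le S(C)_\omega$. Also $S([m])_\omega=H(X)$. Let $a$ be the largest integer below $(m-1)/3$. Then $m-1\ge3a+1$, and any $a+1$ letters determine the word.

If some block holds at least $a+1$ letters, take it as $J$. Then $S(J)_\omega=H(X)$, and the right side of (15) is at most $\sum_{C\ne J}S(C)_\omega=\mathsf T_{\mathcal P}(\omega)$.

Otherwise, add blocks to $J$ until it first holds at least $a+1$ letters. It then holds at most $2a$, so $J^c$ also holds at least $a+1$. Both sides determine $x$, so the sum defining $\psi$ is a Schmidt decomposition across this cut. Hence $S(A_J)_\psi=H(X)$, and the same bound follows. ∎

For example, the theorem covers Reed–Solomon codes of degree less than $(m-1)/3$, with arbitrary amplitudes and arbitrary non-orthogonal states $\phi_x$.

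### C. Comparison with earlier rates

Besides the omniscience rates, [1] gives two rates based on EPR pairs. The combing rate [1, Thm. 9] is $\max_jt_j$, where
$$t_j=\min_{\emptyset\ne J\subseteq[m]\setminus j}\frac{S(A_{J^c})-S(\rho)}{|J|}.$$
The assisted rate [1, Thm. 12] is the maximum, over spanning trees, of $\big(\sum_{ik}1/E_A(i:k)\big)^{-1}$. The sum runs over the edges of the tree, and $E_A$ is the assisted distillable entanglement.

The regularisation of (12) is at least the combing rate. To see this, suppose $t_j>0$. Apply Lemma 9 to the purified source, measuring $A_i^N$ for $i\ne j$, and call the outcomes $X_i$. Put $B=A_j^N$, and take $X_j$ trivial. Since $S(EA_I)=S(A_{I^c})\ge S(E)$ for $I\subseteq[m]\setminus j$, the lemma gives $I(X:E^N)\le N\eta$. Purity gives $S(B|X)=S(E^N|X)\le NS(\rho)$. For a partition whose block containing $j$ is $J^c$, subadditivity and the lemma give
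$$\mathsf T_{\mathcal P}(\omega^{XB})\ge S(B|X_{J^c})-S(B|X)\ge N(t_j|J|-\eta).$$
As $|\mathcal P|-1\le|J|$, Theorem 8 shows that (12) is at least $N(t_j-2\eta)$ for $\rho^{\otimes N}$.

In the other direction, the gap can grow linearly with the number of players.

**Proposition 13.** *For $m\ge4$ and $q\ge m$, there is a state $\rho$ with $D(\rho)=\log q$ for which (12), on a single copy, gives at least $\log q-\log(m-1)$. Each rate in [1, Thms. 2, 9, 12, 14–16], for any instruments on any number of copies and with $E$ purifying $\rho$, is at most $\frac2{m-1}\log q$ per copy.*

*Proof.* Put $N=m-1$. Take maximally entangled pairs $Q_aB_a$ of dimension $q$, for $a\in\mathbb Z_N$, and a uniform classical index $\beta\in\mathbb Z_N$. Player 1 holds $\beta$ and $Q_\beta$. Player 2 holds all the $B_a$. In addition, players $2,\dots,m$ share a $q$-level GHZ state on $C_2\dots C_m$. The purifying system holds a copy of $\beta$ and the other $Q_a$.

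Once $\beta$ is announced, player 2 can teleport an additional share of the GHZ state to player 1. Each player other than 2 shares at most $\log q$ ebits with the rest. Hence $D(\rho)=\log q$.

*The new rate.* Player 1 measures $\beta$ and $Q_\beta$, obtaining $X_1=(\beta,z)$. Each player $i\ge2$ measures $C_i$, obtaining the common value $y$. Player 2 keeps the $B_a$. Then $G_2=S(X|E)=2\log q$. Take $R_1=\log N$, $R_2=\log q$ and all other rates zero. To check (4), there are three cases.

- If $2\notin J$, choose $k=2$. This player knows $y$ and can read $z$ given $\beta$. The conditional entropy is at most $\log N$, and it is zero unless $1\in J$.
- If $1,2\in J$, some player outside $J$ knows $y$, so it is at most $\log(Nq)$.
- If $2\in J$ and $1\notin J$, only $y$ can be missing, so it is at most $\log q$.

Thus (12) is at least $\log q-\log N$.

*The EPR-based rates.* We have $S(\rho)=\log N+(N-1)\log q$, so $S(A_j)-S(\rho)\le2\log q$ for every $j$. Taking $J=[m]\setminus j$ gives $t_j\le\frac2N\log q$. Every pair of players includes one other than player 2, so $E_A(i:k)\le\log q$. The assisted rate is therefore at most $\frac1N\log q$. Both estimates scale linearly with the number of copies.

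*The omniscience rates.* Each of these is at most $S(X|E)-R_{\rm CO}^{\rm cq}$ for the instruments used. By [1, Thm. 2], each is therefore at most $K_{\rm n.i.}(\rho)$ per copy. We bound this capacity by a chain-rule argument of the kind used for round lower bounds in communication complexity [24].

Consider a non-interactive protocol on $n$ copies. Let $L_2$ be the message of player 2, and let $C=C_3^n\dots C_m^n$. For every system $E'$ that the eavesdropper can produce from $E^n$,

$$\log|\mathcal K|-o(n)\le I(K_1:K_3|LE')\le I(A_1^n:C|L_2E').\tag{16}$$

The first inequality follows from agreement, secrecy and continuity. The second holds because conditional mutual information does not increase under local operations and public announcements by the two sides [22].

Fix $s\in\{0,\dots,N-1\}$. Put $\alpha_t=\beta_t-s$ for each copy $t$, and $Q^{(a)}=(Q_{\alpha_t+a,\,t})_{t\le n}$. Player 1 holds $Q^{(s)}$. Choose $E'=(\beta^n,Q^{(0)},\dots,Q^{(s-1)})$, with $\beta^n$ measured. The right side of (16) becomes
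$$\mathbb E_{\alpha^n}\,I\big(Q^{(s)}:C\,\big|\,L_2Q^{(0)}\cdots Q^{(s-1)}\big),$$
with $\alpha^n$ uniform. The joint state of all the $Q_{a,t}$, $C$ and $L_2$ does not depend on $\beta^n$. By the chain rule, these $N$ expressions sum to
$$I\big((Q_{a,t})_{a,t}:C\,\big|\,L_2\big)\le2S(C)=2n\log q.$$
One of them is at most $\frac{2n}N\log q$, which proves $K_{\rm n.i.}(\rho)\le\frac2N\log q$. ∎

This state is easy to distil directly. Its purpose is to separate the general formulas. A gap of order $m$ is the largest possible, because $E_A(i:k)\ge D(\rho)$ makes the assisted rate at least $D(\rho)/(m-1)$.

## IV. Discussion

The two improvements have different origins. Relaying lets the other players benefit from one player's quantum side information, once that player has used it to decode. For decoders without such side information, (2) and (4) coincide, in agreement with [3]. Measuring the residual systems after omniscience lets them serve first for decoding and then for restoring coherence. Some gap between key and GHZ rates must remain, since states with key but no distillable entanglement exist [23]. Theorem 10(c) gives a sufficient condition for the two rates obtained here to agree.

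For general states, Theorems 2 and 10 are lower bounds only, and we have not determined the optimal omniscience rate when several players hold quantum side information. The number of rounds in our protocol also grows as the rate approaches its limit, and we do not know how many rounds are necessary.
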